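\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\far}{\textup{FAR2}}
\newcommand{\farso}{\textup{FAR2-SO}}
\newcommand{\Clow}{C_{\rm low}}
\newcommand{\Cupp}{C_{\rm up}}
\newcommand{\flow}{f_{\rm low}}

\title{A short complexity proof for cubic regularization\\ with frozen subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \far\ method of Bellavia, Palitta, Porcelli and Simoncini minimizes a cubic model over a
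subspace that is reused across iterations, and falls back on a regularized Newton step when
needed. We give a short, self-contained proof of their $\mathcal O(\epsilon^{-3/2})$
complexity theorem. All trial steps satisfy the same two inequalities, and as a result one
nonnegative potential drops by at least one at every iteration except the last. Taylor's
formula is the only outside tool, and the gradient need not be Lipschitz continuous. The proof
also repairs an error in the original count of subspace refreshes. We recover the theorem as
stated, and show by an example that its constant cannot depend only on the algorithmic
parameters and the Lipschitz constants.
\end{abstract}

\noindent{\bf Key words.} Cubic regularization, nonconvex optimization, subspace methods,
potential function, worst-case iteration complexity

\smallskip
\noindent{\bf AMS subject classifications.} 49M37, 65K05, 68W40

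\section{Introduction}
Consider the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is bounded below, has a Lipschitz continuous Hessian, and need not be convex.
Second-order adaptive regularization (AR2) obtains a step from the iterate $x_k$ by
approximately minimizing
\begin{equation}\label{eq:model}
m_k(s)=T_k(s)+\tfrac13\sigma_k\|s\|^3,\qquad
T_k(s)=f(x_k)+s^T\nabla f(x_k)+\tfrac12 s^T\nabla^2f(x_k)s,
\end{equation}
with an adaptively chosen weight $\sigma_k>0$. It reaches a point where
$\|\nabla f\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations \cite{BGMST,CGT11,book}.

Bellavia, Palitta, Porcelli and Simoncini \cite{BPPS} introduced a variant, Frozen AR2 (\far),
that saves matrix factorizations by reusing a low-dimensional subspace. It differs from AR2 in
two ways that affect the analysis. Some of its steps are regularized Newton steps, which need
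not approximately minimize $m_k$. Some of its iterations only request a new subspace, and change
neither $x_k$ nor $\sigma_k$. The main theorem of that paper \cite[Theorem~4.5]{BPPS} says that
the $\mathcal O(\epsilon^{-3/2})$ bound holds nonetheless.

Our purpose is to prove this theorem more simply. We measure each step by its own length,
rather than by that of the subspace minimizer. The distinction between the kinds of step then
ends with one short lemma. We next count all iterations at once, with a potential whose three
terms are the objective gap, the logarithm of $1/\sigma_k$, and the algorithm's refresh flag.

\subsection*{Related works}
The proof in \cite[Section~4]{BPPS} is the only one we know for \far. It goes through four
lemmas. Three of them treat Newton steps and cubic steps separately, and refer to
\cite[Lemmas~3.3.1--3.3.3]{book} for the latter. The fourth bounds rejections in terms of
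successes, following \cite[Lemma~2.4.1]{book}, and then bounds refreshes in terms of both. This
last count is incorrect: it allows one refresh for every two other iterations, whereas
refreshes and rejections can alternate. None of these lemmas is assumed here.

Several of our ingredients are known. The two uses of Taylor's formula, to bound $\sigma_k$ and
to bound the next gradient by the squared step length, are those of
\cite{NP,CGT11,BGMST}. Analyzing a regularized Newton step through the ratio of its shift to
its length is central to the work of Curtis, Robinson and Samadi \cite{CRS}; see also
\cite{BM,DO}. Up to constants, the two inequalities of our Lemma~\ref{lem:step} are the step
conditions of Gratton and Toint \cite[(2.5)--(2.6)]{GT}. Their compact analysis concerns a
method without refreshes, and takes its counting lemma from \cite{BGMST}.

We take the idea of a potential that decreases at unsuccessful iterations as well from Curtis
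and Scheinberg \cite[Section~4]{CS}; see \cite{RB} for a recent use. For cubic regularization
they combine the objective gap with $\|\nabla f(x_k)\|^{3/2}/\sigma_k$. That potential stays
constant during a refresh, and leads to a bound involving the initial gradient. Ours contains
no gradient. Its logarithmic term is the potential form of the count in \cite{BGMST}, and a
similar term appears in \cite[Section~4.4]{CS} for line searches on strongly convex functions.
Its flag term pays for the refreshes.

\subsection*{Outline}
Sections~\ref{sec:pre} and~\ref{sec:alg} recall the AR2 step conditions and the \far\
algorithm. The whole proof is in section~\ref{sec:comp}. Section~\ref{sec:sharp}, which the
proof does not use, shows that refreshes can take up half of the iterations. We conclude in
section~\ref{sec:concl}, and treat second-order points in Appendix~\ref{app:so}.

\subsection*{Notation}
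We write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. The symbol $\|\cdot\|$ stands for the
Euclidean norm and the matrix norm it induces, $e_i$ for the $i$-th coordinate vector, and
$\lambda_{\min}$ for the smallest eigenvalue.

\section{Preliminaries}\label{sec:pre}
Given $\theta_1>0$, a trial step $s$ of AR2 is required to satisfy
\begin{gather}
m_k(s)<m_k(0),\label{eq:dec}\\
\|\nabla m_k(s)\|=\big\|g_k+H_ks+\sigma_k\|s\|s\big\|\le\tfrac12\theta_1\|s\|^2.\label{eq:stat}
\end{gather}
When $g_k\ne0$, any global minimizer of $m_k$ qualifies. Whether the trial step $s_k$ is
accepted depends on the ratio
\begin{equation}\label{eq:rho}
\rho_k=\frac{f(x_k)-f(x_k+s_k)}{T_k(0)-T_k(s_k)}.
\end{equation}

\section{The \far\ algorithm}\label{sec:alg}
We restate \cite[Algorithm~3.1]{BPPS}. Our $r_k$ is the value of its flag {\tt refresh} at the
start of iteration $k$. Our $p_k$ is its vector $W_k\widehat s_k$, so that
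$\|p_k\|=\|\widehat s_k\|$. The construction of the subspaces plays no role in the proof and is
left arbitrary.

\begin{algo}[\far]\label{alg:far}
The data are $x_0\in\R^n$, $\epsilon\in(0,1)$, and parameters
\[
0<\sigma_{\min}\le\sigma_0,\quad\theta_1>0,\quad0<\eta_1\le\eta_2<1,\quad
0<\gamma_1<1<\gamma_2,\quad0<\Clow<\Cupp.
\]
Set $r_0=1$ and repeat the following for $k=0,1,\dots$
\begin{description}[leftmargin=1.5em]
\item[Step 1.] Stop if $\|g_k\|\le\epsilon$.
\item[Step 2.] If $r_k=1$, build a new subspace $\mathcal K$; otherwise keep the old one. Let
$p_k$ be a global minimizer of $m_k$ over $\mathcal K+\operatorname{span}\{g_k\}$, and put
$\lambda_k=\sigma_k\|p_k\|$. Follow the first alternative that applies.
\begin{enumerate}[label=(\alph*)]
\item If $p_k$ satisfies \eqref{eq:stat}, take $s_k=p_k$.
\item If $s=-(H_k+\lambda_kI)^{-1}g_k$ is defined and satisfies
\begin{equation}\label{eq:newton}
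s^T(H_k+\lambda_kI)s>0,\qquad\Clow\|p_k\|\le\|s\|\le\Cupp\|p_k\|,
\end{equation}
take $s_k=s$.
\item If $r_k=1$, compute $s_k\in\R^n$ satisfying \eqref{eq:dec}--\eqref{eq:stat}. (In
\cite{BPPS} this is done by a secant method.)
\item Otherwise $r_k=0$, and the iteration is a \emph{refresh}: set $x_{k+1}=x_k$,
$\sigma_{k+1}=\sigma_k$, $r_{k+1}=1$, and skip Step~3.
\end{enumerate}
\item[Step 3.] Set $r_{k+1}=0$. If $\rho_k\ge\eta_1$, the iteration is a \emph{success}: set
$x_{k+1}=x_k+s_k$ and choose
$\sigma_{k+1}\in[\max\{\sigma_{\min},\gamma_1\sigma_k\},\sigma_k]$, with
$\sigma_{k+1}=\sigma_k$ if $\rho_k<\eta_2$. Otherwise it is a \emph{rejection}: set
$x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma_2\sigma_k$.
\end{description}
\end{algo}

\section{Complexity analysis for first-order points}\label{sec:comp}
We need two assumptions on problem \eqref{eq:pb}.
\begin{description}
\item[AS.1] $f$ is twice continuously differentiable and
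$\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$ for all $x,y\in\R^n$.
\item[AS.2] $f(x)\ge\flow$ for some $\flow\in\R$ and all $x\in\R^n$.
\end{description}
These are the assumptions of \cite{BPPS}, without the requirement that $\nabla f$ have a
Lipschitz constant $L_1$. By Taylor's formula with integral remainder, AS.1 gives
\begin{equation}\label{eq:taylor}
f(x_k+s)-T_k(s)\le\tfrac16L_2\|s\|^3,\qquad
\|\nabla f(x_k+s)-g_k-H_ks\|\le\tfrac12L_2\|s\|^2.
\end{equation}
The following lemma contains everything we use about the computation of the step.

\begin{lemma}[Two inequalities for every trial step]\label{lem:step}
Let $a=\min\{1/3,\,1/(2\Cupp)\}$ and $b=\max\{1,\,1/\Clow\}$. Every $s_k$ that reaches Step~3
satisfies
\begin{equation}\label{eq:two}
T_k(0)-T_k(s_k)\ge a\sigma_k\|s_k\|^3,\qquad
\|g_k+H_ks_k\|\le\big(\tfrac12\theta_1+b\sigma_k\big)\|s_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
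In cases (a) and (c), the first inequality follows from $m_k(s_k)\le m_k(0)$, and the second
from \eqref{eq:stat} and the triangle inequality. In case (b) we have
$g_k=-(H_k+\lambda_kI)s_k$, so
\[
T_k(0)-T_k(s_k)=\tfrac12s_k^T(H_k+\lambda_kI)s_k+\tfrac12\lambda_k\|s_k\|^2
\ge\tfrac12\lambda_k\|s_k\|^2,\qquad\|g_k+H_ks_k\|=\lambda_k\|s_k\|,
\]
and \eqref{eq:newton} places $\lambda_k$ between $\sigma_k\|s_k\|/\Cupp$ and
$\sigma_k\|s_k\|/\Clow$.
\end{proof}

Since $g_k\neq0$, the second inequality forces $s_k\ne0$, and the first then shows that the
denominator in \eqref{eq:rho} is positive. Define
\begin{gather*}
\sigma_{\max}=\max\Big\{\sigma_0,\frac{\gamma_2L_2}{6a(1-\eta_1)}\Big\},\qquad
M=\frac{L_2+\theta_1}{2}+b\sigma_{\max},\qquad
\kappa=\frac{\eta_1a\sigma_{\min}}{M^{3/2}},\\
\Delta=f(x_0)-\flow,\qquad\alpha=\frac{|\log\gamma_1|}{\log\gamma_2},\qquad
\beta=\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_0}.
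\end{gather*}
This $\sigma_{\max}$ is exactly the one in \cite[(4.4)]{BPPS}.

\begin{theorem}\label{thm:main}
Assume {\rm AS.1} and {\rm AS.2}, and let $\delta=\kappa\epsilon^{3/2}$. Then \far\ produces an
iterate with $\|g_k\|\le\epsilon$ after at most $\Delta/\delta+1$ successes, and after at most
\begin{equation}\label{eq:bound}
2(1+\alpha)\frac{\Delta}{\delta}+2\beta+1
\end{equation}
iterations in all.
\end{theorem}

\begin{proof}
At a rejection, $f(x_k+s_k)-T_k(s_k)=(1-\rho_k)(T_k(0)-T_k(s_k))$ with $\rho_k<\eta_1$. By
\eqref{eq:taylor} and \eqref{eq:two}, this gives $L_2/6\ge(1-\eta_1)a\sigma_k$, hence
$\sigma_{k+1}=\gamma_2\sigma_k\le\sigma_{\max}$. No other iteration increases $\sigma_k$, so
$\sigma_{\min}\le\sigma_k\le\sigma_{\max}$ throughout.

Call iteration $k$ \emph{nonfinal} if $\|g_{k+1}\|>\epsilon$. At a nonfinal success,
\eqref{eq:taylor} and \eqref{eq:two} give $\epsilon<\|g_{k+1}\|\le M\|s_k\|^2$, and therefore
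\begin{equation}\label{eq:drop}
f(x_k)-f(x_{k+1})\ge\eta_1a\sigma_{\min}\|s_k\|^3\ge\delta.
\end{equation}
As $f(x_k)$ never increases, there are at most $\Delta/\delta$ nonfinal successes. Now let
\[
\Phi_k=2(1+\alpha)\,\frac{f(x_k)-\flow}{\delta}
+2\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_k}+(1-r_k).
\]
The three terms are nonnegative. By \eqref{eq:drop} and the update rules, a nonfinal iteration
changes them as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & first term & second term & third term\\
\midrule
success   & $\le-2-2\alpha$ & $\le2\alpha$ & $\le1$\\
rejection & $0$             & $-2$         & $\le1$\\
refresh   & $0$             & $0$          & $-1$\\
\bottomrule
\end{tabular}
\end{center}
Each row sums to at most $-1$, so there are at most $\Phi_0=2(1+\alpha)\Delta/\delta+2\beta$
nonfinal iterations. Any other iteration ends the run, which adds at most one to each count.
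\end{proof}

To put the bounds in the form stated in \cite{BPPS}, it only remains to choose the constant.

\begin{corollary}[{\cite[Theorem~4.5]{BPPS}}]\label{cor:orig}
Assume {\rm AS.1} and {\rm AS.2}. There is $\kappa_p>0$ such that, for every
$\epsilon\in(0,1)$, \far\ produces an iterate with $\|g_k\|\le\epsilon$ after at most
\[
P=\Big\lceil\frac{f(x_0)-\flow}{\kappa_p}\,\epsilon^{-3/2}+1\Big\rceil
\]
successes, and after at most
\begin{equation}\label{eq:orig}
\frac32\Big(1+\frac{|\log\gamma_1|}{\log\gamma_2}\Big)P
+\frac{3}{2\log\gamma_2}\log\frac{\sigma_{\max}}{\sigma_0}
\end{equation}
iterations in all.
\end{corollary}

\begin{proof}
If $\Delta=0$, then $g_0=0$ and the algorithm stops at once. Otherwise define $\kappa_p$ by
\[
\frac1{\kappa_p}=\frac4{3\kappa}+\frac{\beta}{3\Delta}.
\]
Since $\epsilon<1$, we get $P\ge\frac43\Delta/\delta+\frac13\beta+1$. Thus
$P\ge\Delta/\delta+1$, and \eqref{eq:orig}, which equals $\frac32(1+\alpha)P+\frac32\beta$, is
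at least \eqref{eq:bound}.
\end{proof}

\begin{remark}
The constant $\kappa$ depends only on $L_2$ and the parameters, while $\kappa_p$ also depends
on $\Delta$. In the range $\epsilon^{3/2}\le\Delta$, the same computation works with
$1/\kappa_p=4/(3\kappa)+\beta/3$, which is free of $\Delta$. The next section shows that no
constant of this kind can serve in \eqref{eq:orig} for all $\Delta$ and $\epsilon$.
\end{remark}

\section{Sharpness of the refresh count}\label{sec:sharp}
Fix $n\ge2$ and all the parameters, with $\sigma_0<\sigma_*:=(2\eta_1/9)^2$. For $t\in(0,1)$
and $(u,v)\in\R\times\R^{n-1}$, let
\begin{equation}\label{eq:ex}
f(u,v)=-t^3\sin(u/t)+\tfrac12\|v\|^2,\qquad\epsilon=t^{3/2},\qquad x_0=2\epsilon e_2.
\end{equation}
The assumptions of \cite{BPPS} hold with $L_1=L_2=1$ and $\flow=-t^3$, so $\Delta=3t^3$. We run
\far\ with the one-dimensional Krylov subspace $\mathcal K=\operatorname{span}\{g_k\}$ whenever
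a new subspace is built, and with the global minimizer of $m_k$ in case (c).

\begin{proposition}\label{prop:ex}
Let $J=\lceil\log_{\gamma_2}(\sigma_*/\sigma_0)\rceil$. For all sufficiently small $t$, the
first $2J$ iterations of \far\ on \eqref{eq:ex} are alternately rejections and refreshes.
\end{proposition}

\begin{proof}
Suppose that $x_k=x_0$, that $\mathcal K=\operatorname{span}\{g_0\}$, and that $\sigma_k=\sigma$
is one of the finitely many values $\sigma_0\gamma_2^j<\sigma_*$, $0\le j<J$. Then
\[
g_k=-t^2e_1+2t^{3/2}e_2,\qquad H_k=\operatorname{diag}(0,1,\dots,1),\qquad\|g_k\|>\epsilon.
\]
The length $\ell=\|p_k\|$ solves $\frac4{4+t}\ell+\sigma\ell^2=\|g_k\|$, so
$\ell^2=\mathcal O(t^3)$ as $t\to0$. For small $t$, the first component of $\nabla m_k(p_k)$
has modulus at least $t^2-\sigma\ell^2>\frac12\theta_1\ell^2$, and (a) fails. The Newton step
has first component $t^2/(\sigma\ell)>\Cupp\ell$, so (b) fails too.

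If $r_k=0$, the iteration is therefore a refresh. If $r_k=1$, case (c) applies and
\[
T_k(0)-T_k(s_k)\ge m_k(0)-m_k(s_k)\ge m_k(0)-m_k(t\sigma^{-1/2}e_1)
=\tfrac23t^3\sigma^{-1/2}.
\]
The objective cannot decrease by more than $3t^3$. Hence
$\rho_k\le\frac92\sqrt\sigma<\eta_1$, and the iteration is a rejection. The claim follows by
induction from $r_0=1$.
\end{proof}

The last inequality is strict, so sufficiently accurate approximations of the minimizer in (c)
behave in the same way.

In this example $\sigma_{\max}$ does not depend on $\sigma_0$, and so
$2J\ge2\beta-\mathcal O(1)$ as $\sigma_0\to0$, with $\sigma_{\min}=\sigma_0$. For each fixed
$\sigma_0$, on the other hand, $\Delta\epsilon^{-3/2}=3t^{3/4}\to0$ as $t\to0$. It follows that
the coefficient $2$ of $\beta$ in \eqref{eq:bound} cannot be lowered. In particular
\cite[Lemma~4.4]{BPPS}, which gives $k\le\frac32\beta$ before the first success, does not hold.

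Suppose finally that $\kappa_p$ depended only on $L_1$, $L_2$ and the parameters, as does the
value proposed in the proof in \cite{BPPS}. Then $P=2$ for small $t$, and \eqref{eq:orig} would
equal $3(1+\alpha)+\frac32\beta$. This is less than $2J$ when $\sigma_0$ is small. A further
dependence of $\kappa_p$ on the problem, such as that in Corollary~\ref{cor:orig}, is therefore
necessary.

\section{Discussion and conclusions}\label{sec:concl}
The complexity theorem for \far\ follows from Taylor's formula, the two inequalities
\eqref{eq:two}, and the decrease of $\Phi_k$. No property of Krylov subspaces or of the secular
equation is involved, and there is no need to compare the numbers of successes, rejections and
refreshes. Any other way of computing steps can be added to the method without changing the
proof, provided that \eqref{eq:two} holds. We have made no attempt to optimize $\kappa$.

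\appendix
\section{Second-order points}\label{app:so}
The variant \farso\ of \cite[Appendix~A]{BPPS} has two more inputs, $\epsilon_H\in(0,1)$ and
$\theta_2>0$, and makes three changes to Algorithm~\ref{alg:far}.
\begin{itemize}[itemsep=0pt]
\item It stops only when $\|g_k\|\le\epsilon$ and $\lambda_{\min}(H_k)\ge-\epsilon_H$.
\item Cases (a) and (c) also require $\lambda_{\min}(\nabla^2m_k(s_k))\ge-\theta_2\|s_k\|$.
\item Case (b) requires $H_k+\lambda_kI\succ0$ in place of the first condition in
\eqref{eq:newton}.
\end{itemize}

\begin{theorem}
Assume {\rm AS.1} and {\rm AS.2}, and let $M_H=L_2+\theta_2+2b\sigma_{\max}$. Then \farso\
stops within the two bounds of Theorem~\ref{thm:main}, taken with
\[
\delta=\eta_1a\sigma_{\min}\min\big\{(\epsilon/M)^{3/2},(\epsilon_H/M_H)^3\big\}.
\]
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:step} is unchanged. Trial steps are nonzero, because $s_k=0$ would
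force $g_k=0$ and $H_k\succeq0$, in which case the algorithm has stopped. Hence
$\sigma_k\le\sigma_{\max}$ as before. We have
$\nabla^2m_k(s)\preceq H_k+2\sigma_k\|s\|I$, and $\lambda_k\le b\sigma_k\|s_k\|$ in case (b).
So in all cases $\lambda_{\min}(H_k)\ge-(\theta_2+2b\sigma_k)\|s_k\|$, and AS.1 yields
$\lambda_{\min}(H_{k+1})\ge-M_H\|s_k\|$.

Now call iteration $k$ nonfinal if $x_{k+1}$ fails the new stopping test. At a nonfinal
success, either $\epsilon<M\|s_k\|^2$ or $\epsilon_H<M_H\|s_k\|$. Thus \eqref{eq:drop} holds
with the new $\delta$, and the rest of the proof of Theorem~\ref{thm:main} applies.
\end{proof}

The resulting order, $\max\{\epsilon^{-3/2},\epsilon_H^{-3}\}$, is the usual one
\cite{CRS,GT}. The statement in \cite[Appendix~A]{BPPS} displays $\epsilon_H^{-2}$. This
appears to be a misprint, since the decrease obtained in its proof is of order $\epsilon_H^3$,
and we claim only the exponent $-3$.

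\begin{thebibliography}{99}

\bibitem{BPPS}
S.~Bellavia, D.~Palitta, M.~Porcelli, and V.~Simoncini,
\emph{Regularized methods via cubic model subspace minimization for nonconvex optimization},
arXiv:2306.14290. Numbering refers to the revised version with this title.

\bibitem{BGMST}
E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A. Santos, and Ph.~L. Toint,
\emph{Worst-case evaluation complexity for unconstrained nonlinear optimization using
high-order regularized models}, Math. Program., 163 (2017), pp.~359--368.

\bibitem{BM}
E.~G. Birgin and J.~M. Mart\'{\i}nez,
\emph{The use of quadratic regularization with a cubic descent condition for unconstrained
optimization}, SIAM J. Optim., 27 (2017), pp.~1049--1074.

\bibitem{CGT11}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint,
\emph{Adaptive cubic regularisation methods for unconstrained optimization. Part II:
worst-case function- and derivative-evaluation complexity},
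Math. Program., 130 (2011), pp.~295--319.

\bibitem{book}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint,
\emph{Evaluation Complexity of Algorithms for Nonconvex Optimization: Theory, Computation, and
Perspectives}, SIAM, Philadelphia, 2022.

\bibitem{CRS}
F.~E. Curtis, D.~P. Robinson, and M.~Samadi,
\emph{An inexact regularized Newton framework with a worst-case iteration complexity of
$\mathcal O(\epsilon^{-3/2})$ for nonconvex optimization},
IMA J. Numer. Anal., 39 (2019), pp.~1296--1327.

\bibitem{CS}
F.~E. Curtis and K.~Scheinberg,
\emph{Adaptive stochastic optimization}, arXiv:2001.06699, 2020.

\bibitem{DO}
J.-P. Dussault and D.~Orban,
\emph{Scalable adaptive cubic regularization methods}, arXiv:2103.16659, 2021.

\bibitem{GT}
S.~Gratton and Ph.~L. Toint,
\emph{Adaptive regularization minimization algorithms with non-smooth norms and Euclidean
curvature}, arXiv:2105.07765, 2021.

\bibitem{NP}
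Yu.~Nesterov and B.~T. Polyak,
\emph{Cubic regularization of Newton method and its global performance},
Math. Program., 108 (2006), pp.~177--205.

\bibitem{RB}
J.~Rieussec and F.~Bastin,
\emph{Structural conditions on trust-region radius updates. Part I: first-order convergence
and complexity}, arXiv:2606.30202, 2026.

\end{thebibliography}
\end{document}
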